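# Token Extraction Ability of Transformer Networks without a Selection Rule: A Sensitivity Theorem for Exponentially Decaying Importance

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing theories of dynamic token selection assume the rule that ranks the tokens. In this paper, we derive a selection rule from a local condition. We assume that, at every input of a product domain, the effects of replacing one token, sorted in decreasing order, are bounded by a sequence $a_1\ge a_2\ge\cdots$. The order may depend on the input arbitrarily. We prove that if $a_j$ decays exponentially, at any rate, then $\mathrm{polylog}(1/\varepsilon)$ adaptively chosen tokens determine the output within $\varepsilon$ at every input, whatever the length $l$. Tokens may come from arbitrary sets and outputs from any metric space. This extends Huang's sensitivity theorem, which our proof uses, beyond Boolean outputs and exact sparsity. We also show that a number of tokens independent of $l$ suffices for every $\varepsilon$ if and only if $\sum_j a_j<\infty$. For polynomial decay, our bound is exponential in a power of $1/\varepsilon$. For a finite vocabulary and bounded scalar outputs, a single-head Transformer performs the selection. If moreover $a_j\lesssim\exp(-cj^\eta)$ with $\eta>1$, least squares over a finite family of such networks has squared risk $n^{-1+o(1)}\log l$.

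## 1 Introduction

The success of Transformer networks (Vaswani et al., 2017) on long inputs is often explained by their ability to select a few important tokens, which change with the input. This explanation contains an unproved step. Importance is measured by changing one token while the others stay fixed. Selection discards almost all tokens at once, and it must find the remaining ones without knowing them in advance.

Earlier analyses avoid this step by supplying the selection rule. Anonymous (n.d.), the starting point of this work, introduced variable mixed smooth Besov spaces, in which each box of a given partition has its own ranking of the tokens. Their token extraction theorem uses an external mask that knows the box, and the masked tokens are still passed to the network in quantized form. Takakura & Suzuki (2023) let the network compute the ranking, assuming that it comes from a smooth and well-separated importance function. Nishikawa & Suzuki (2025) studied state space models in that setting. In Mousavi-Hosseini et al. (2025), the relevant positions are written in the input.

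For Boolean functions, the missing step is the sensitivity conjecture, proved by Huang (2019): if at most $s$ bits matter at each input, then $\mathrm{poly}(s)$ adaptive queries compute the function. In regression, however, every token may matter a little, and rounding the output can turn all these small effects into large ones. Ivanisvili et al. (2024) showed that Huang's theorem fails for real outputs when only the sum of the effects is bounded. Friedgut (1998), Hatami (2009) and Austin (2016) obtained dimension-free approximations from bounds of this summed type, but only in average error and with exponentially many coordinates.

In this paper, we prove the missing step under exponential decay of importance. The proof has three parts. First, we show that on a random sub-cube the target takes few distinguishable values. Second, few values leave gaps, so the target can be rounded on that sub-cube without increasing its sensitivity, and Huang's theorem applies. Third, we connect inputs through a bounded number of such sub-cubes, which transfers the conclusion to every input.

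The contributions are the following.

1. If importance decays exponentially at every input, in an arbitrary input-dependent order, then $\mathrm{polylog}(1/\varepsilon)$ tokens suffice for uniform error $\varepsilon$ (Theorem 3 and Corollary 1). No partition, margin or smoothness is assumed. This is the main result.
2. Summability of the importance sequence is necessary and sufficient for extraction independent of the length. As a consequence, the dimension-free Jackson inequality that fails for $\ell^1$ gradients on the hypercube holds, with a logarithmic rate, for $\ell^p$ gradients with any $p<1$ (Corollaries 1 and 2).
3. For finite vocabularies and exponential or faster decay, we obtain approximation and estimation bounds for Transformers with logarithmic dependence on the length (Theorems 1 and 2).

## 2 Notations and Problem Settings

Let $[l]:=\{1,\dots,l\}$, and write $\sharp D$ for the cardinality of $D$. The input space is a product $\Omega=\Omega_1\times\dots\times\Omega_l$ of nonempty sets, and $(Y,\rho)$ is a metric space. We write $x^{j\to w}$ for $x$ with its $j$-th token replaced by $w$. Throughout, $a=(a_j)_{j\ge1}$ is nonincreasing and nonnegative, and
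$$\tau_r:=\sum_{j>r}a_j .$$

### 2.1 Variable importance class

**Definition 1 (Importance).** For $f:\Omega\to Y$, the importance of position $j$ at $x$ is
$$I_j(x):=\sup_{w\in\Omega_j}\rho\big(f(x),f(x^{j\to w})\big).$$

**Definition 2 (Variable importance class).** We write $f\in V(a)$ if, for every $x\in\Omega$, there is a permutation $\sigma_x$ of $[l]$ such that $I_{\sigma_x(j)}(x)\le a_j$ for all $j\in[l]$.

Nothing is assumed about the map $x\mapsto\sigma_x$. We give three examples.

- A Boolean function of sensitivity $s$ belongs to $V(a)$ with $a_1=\dots=a_s=1$ and $a_{s+1}=0$.
- In the $\gamma$-smooth unit balls of Takakura & Suzuki (2023), with $p=\infty$ and $\theta=1$ on the full cube, a coordinate with smoothness exponent $\alpha$ has importance at most $2^{1-\alpha}$. Linearly growing exponents thus give exponential decay.
- Let $f$ take values in $[0,1]$. Suppose that every input lies in a cell that constrains at most $m$ tokens, and that within each cell the sorted importances are bounded by $b_j\le1$. Then $f\in V(a)$ with $a_1=\dots=a_m=1$ and $a_{m+j}=b_j$, whatever the number of cells.

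Definition 2 does not contain the piecewise classes of Section 1 in full. Their members can jump across boundaries that involve many tokens, and Besov smoothness alone does not make a token's effect small.

### 2.2 Token extractors

**Definition 3 (Extractor).** A $T$-token extractor reads at most $T$ tokens, choosing each position as a function of the tokens already read. It then outputs an element $g(x)\in Y$ that depends only on what it has read. Its error for $f$ is $\sup_x\rho(f(x),g(x))$.

An extractor is a decision tree with arbitrary branching. It receives no information about unread tokens, either in quantized form or through the choice of positions.

### 2.3 Transformer networks

We use the layers of Anonymous (n.d.) with one head. A dense layer maps each token state $z\in\mathbb R^W$ to $z+Mz_++b$, where $z_+$ is the coordinatewise positive part. An attention layer maps $z_i$ to
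$$z_i+M_O\sum_{j=1}^l\frac{\exp\langle M_Kz_j,M_Qz_i\rangle}{\sum_{j'}\exp\langle M_Kz_{j'},M_Qz_i\rangle}\,M_Vz_j .$$
A block is an attention layer followed by dense layers.

**Definition 4 (Transformer networks).** Let $l\ge2$. The token $x_j\in[0,1]^d$ is embedded as $(x_j,p_j,1,0,\dots,0)$, where the $p_j\in\{\pm1\}^{\lceil\log_2l\rceil}$ are fixed and distinct. The output is the last coordinate of the first token. The class $\mathbf{TN}(L,T,W,S,B)$ consists of networks with $T$ blocks, $L$ dense layers and width $W$, whose matrices and biases have at most $S$ nonzero entries, each of absolute value at most $B$. The fixed encoding is not counted in $S$.

## 3 Approximation Error Analysis

In this section and the next, $l\ge2$ and tokens come from a vocabulary $\mathcal V\subseteq\{0,1/u,\dots,1\}^d$ with $q\ge2$ elements.

**Theorem 1 (Approximation ability).** *Let $f:\mathcal V^l\to[0,1]$ belong to $V(a)$, where $a_j\le Ae^{-cj}$ for some $A,c>0$. Let $0<\varepsilon\le1/16$. There are $T\le(C\log(1/\varepsilon))^C$, with $C=C(A,c)$, and $g\in\mathbf{TN}(4T+1,T,W,S,B)$ such that*
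$$\|f-g\|_\infty\le\varepsilon,\qquad W,S\lesssim q^T(d+\log l),\qquad B\le2u+\log(4udl).$$
*At every input, each attention layer of $g$ puts weight at least $1-1/(16l)$ on a single token.*

*If $a_j\le A2^{-s^{j-1}}$ with $s>1$, one can take $T\le C(A,s)(\log\log(1/\varepsilon))^9$.*

The proof is given in Appendix C and rests on Theorem 3. The last case corresponds to the geometric growth of exponents assumed by Anonymous (n.d.). The number of blocks does not depend on $l$, $d$ or $q$. For fixed $q$, the size of the dense layers is quasi-polynomial in $1/\varepsilon$.

**Remark 1.** Suppose that $f\in V(a)$ maps $([0,1]^d)^l$ to $[0,1]$ and satisfies $|f(x)-f(y)|\le\|x-y\|_\infty^\beta$. Rounding the input to the grid and applying Theorem 1 gives uniform error $\varepsilon+u^{-\beta}$ with the same number of blocks.

## 4 Estimation Error Analysis

**Definition 5 (Regression model).** We observe $n$ independent pairs $(X_i,y_i)$ with $X_i\sim P_X$ on $\mathcal V^l$ and $y_i=f^\circ(X_i)+\xi_i$. The noise $\xi_i\sim N(0,\sigma^2)$ is independent of $X_i$. For a finite family $\mathcal G$, let $\hat f$ minimize $\sum_i(y_i-g(X_i))^2$ over $g\in\mathcal G$.

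**Theorem 2 (Estimation ability).** *Let $a_j\le A\exp(-cj^\eta)$ with $A,c>0$ and $\eta\ge1$, and let $n\ge16$. There is a finite family $\mathcal G$ of Transformer networks such that the following hold for every $P_X$ and every $[0,1]$-valued $f^\circ\in V(a)$.*

1. *If $\eta=1$, then $\mathbb E\|\hat f-f^\circ\|_{L^2(P_X)}^2\le Cn^{-c'/\log\log n}\log l$.*
2. *If $\eta>1$, then*
$$\mathbb E\|\hat f-f^\circ\|_{L^2(P_X)}^2\le\frac{\log l}{n}\exp\big(C(\log n)^{1/\eta}\log\log n\big).$$
3. *If $\eta>1$ and the tokens are independent, each taking every value with probability at least $\kappa>0$, then the bound in part 2 also holds for $\mathbb E\|\hat f-f^\circ\|_\infty^2$.*

*The positive constants depend only on $A,c,\eta,q,\sigma$, and in part 3 on $\kappa$.*

The proof is given in Appendix D. The class contains the constant functions, so part 2 is minimax optimal up to a factor $n^{o(1)}\log l$. Part 3 controls the error at all $q^l$ inputs simultaneously.

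## 5 Token Extraction

We return to arbitrary tokens and outputs. If the ranking were fixed, reading the first $r$ tokens would give error at most $\tau_r$. The next theorem bounds the cost of an arbitrary input-dependent ranking.

**Theorem 3 (Token extraction without a selection rule).** *Let $f\in V(a)$ with $\sum_ja_j<\infty$, and let $r\ge1$ be an integer. For each row below, $f$ has an extractor with the stated bounds whose outputs are values of $f$.*

| | Tokens read | Error |
|---|---|---|
| (i) | $2^{9r}$ | $26\,\tau_r$ |
| (ii) | $2r^9$ | $21\cdot2^r\,\tau_r$ |
| (iii), for each integer $2\le k\le r$ | $(2r)^{13k}$ | $322\,k^2e^{8r/k}\,\tau_r$ |

For a Boolean function of sensitivity $r$, part (ii) gives an exact decision tree of polynomial depth, which is one form of the sensitivity theorem. Part (ii) is useful when $a_j$ decays faster than $2^{-j}$, and its proof finds gaps between the values of $f$ on a cube. Slower decay leaves no gaps: for $1/2\le\theta<1$, the sums $\sum_j\theta^jx_j$ with $x_j\in\{0,1\}$ fill an interval as $l\to\infty$. Part (iii) overcomes this obstacle, since $k$ may be any large constant.

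**Theorem 4 (Lower bounds).** *Let $\Omega=\{0,1\}^l$ and $Y=\mathbb R$, and let $s\ge1$ be an integer. Each of the following holds for some $f\in V(a)$.*

1. *Every $T$-token extractor has error at least $\frac12\min\{1,\sum_{j=T+1}^la_j\}$.*
2. *If $l\ge s^2$, every extractor reading fewer than $s^2$ tokens has error at least $a_s/2$.*
3. *If $l\ge s-1+2^{s-1}$, every function of a fixed set of fewer than $2^{s-1}$ tokens has error at least $a_s/2$.*

Let $T_a(\varepsilon)$ be the least $T$ such that every $f\in V(a)$, for all $l$, $\Omega$ and $Y$, has a $T$-token extractor with error at most $\varepsilon$.

**Corollary 1 (Number of tokens).** *We have $T_a(\varepsilon)<\infty$ for all $\varepsilon>0$ if and only if $\sum_ja_j<\infty$. If $a_j\le A\exp(-cj^\eta)$ with $c>0$, then, as $\varepsilon\to0$,*
$$T_a(\varepsilon)\le\begin{cases}C(\log(1/\varepsilon))^{9/\eta}&(\eta>1),\\ C(\log(1/\varepsilon))^{13\max\{2,\lceil16/c\rceil\}}&(\eta=1),\\ \varepsilon^{-o(1)}&(1/2<\eta<1).\end{cases}$$

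For $a_j=e^{-cj}$, Theorem 4 gives $T_a(\varepsilon)\gtrsim\log^2(1/\varepsilon)$, so $T_a(\varepsilon)=(\log(1/\varepsilon))^{\Theta(1)}$. It also shows that a selection independent of the input can need order $\varepsilon^{-(\log2)/c}$ tokens.

**Corollary 2 (Jackson inequality).** *Let $0<p<1$ and $f:\{0,1\}^l\to\mathbb R$, and put $s_p(f):=\max_x(\sum_jI_j(x)^p)^{1/p}$. For $T\ge512$,*
$$\inf_{\deg g\le T}\|f-g\|_\infty\le C_p\,s_p(f)\,(\log T)^{1-1/p}.$$

The range of $p$ is sharp. For $p=1$, even degree $0.499\,l$ can leave error of order $s_1(f)$ (Ivanisvili et al., 2024, Theorem 1). The proofs for this section are given in Appendix E and use only Appendices A and B.

## 6 Conclusion

When importance decays exponentially at every input of a product domain, polylogarithmically many tokens determine the output, and they can be located without reading the others. The selection rule therefore need not be assumed. Summability is the exact condition for a token count independent of the length.

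Several questions remain open. For $a_j=j^{-\beta}$ with $\beta>1$, we prove only $T_a(\varepsilon)\le\exp(O(\varepsilon^{-1/(\beta-1)}))$, and we do not know whether a polynomial bound holds. For exponential decay, our power of the logarithm depends on the rate. Our lower bounds concern extractors, whereas attention can also average many tokens. We have not addressed optimization.

## References

Anonymous. Approximation ability of Transformer networks for functions with various smoothness of Besov spaces: error analysis and token extraction. Manuscript, n.d.

T. Austin. On the failure of concentration for the $\ell^\infty$-ball. *Israel Journal of Mathematics*, 211, 2016.

R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf. Quantum lower bounds by polynomials. *Journal of the ACM*, 48, 2001.

B. Edelman, S. Goel, S. Kakade, and C. Zhang. Inductive biases and variable creation in self-attention mechanisms. In *ICML*, 2022.

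E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica*, 18, 1998.

P. Gopalan, N. Nisan, R. Servedio, K. Talwar, and A. Wigderson. Smooth Boolean functions are easy: efficient algorithms for low-sensitivity functions. In *ITCS*, 2016a.

P. Gopalan, R. Servedio, A. Tal, and A. Wigderson. Degree and sensitivity: tails of two distributions. arXiv:1604.07432, 2016b.

H. Hatami. Decision trees and influences of variables over product probability spaces. *Combinatorics, Probability and Computing*, 18, 2009.

H. Huang. Induced subgraphs of hypercubes and a proof of the Sensitivity Conjecture. *Annals of Mathematics*, 190, 2019.

P. Ivanisvili, R. Vershynin, and X. Xie. Jackson's inequality on the hypercube. arXiv:2410.19949, 2024.

C. Kenyon and S. Kutin. Sensitivity, block sensitivity, and $\ell$-block sensitivity of Boolean functions. *Information and Computation*, 189, 2004.

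A. Mousavi-Hosseini, C. Sanford, D. Wu, and M. Erdogdu. When do Transformers outperform feedforward and recurrent networks? A statistical perspective. arXiv:2503.11272, 2025.

N. Nisan. CREW PRAMs and decision trees. *SIAM Journal on Computing*, 20, 1991.

N. Nishikawa and T. Suzuki. State space models are provably comparable to Transformers in dynamic token selection. In *ICLR*, 2025.

J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. *Annals of Statistics*, 48, 2020.

H.-U. Simon. A tight $\Omega(\log\log n)$-bound on the time for parallel RAM's to compute nondegenerated Boolean functions. In *FCT*, 1983.

S. Takakura and T. Suzuki. Approximation and estimation ability of Transformers for sequence-to-sequence functions with infinite dimensional input. In *ICML*, 2023.

A. Vaswani et al. Attention is all you need. In *NeurIPS*, 2017.

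## A Basic Results on the Variable Importance Class

Fix $r\ge1$ and write $\tau=\tau_r<\infty$. We use four facts.

- **(F1)** At any input, among any $m$ positions, one has importance at most $a_m$.
- **(F2)** Fixing tokens or restricting their possible values preserves membership in $V(a)$.
- **(F3)** Call a position *heavy* at $x$ if its importance exceeds $\tau/r$. Fewer than $2r$ positions are heavy, because $ra_{2r}\le\tau$.
- **(F4)** If $f,f'\in V(a)$ have the same domain, then $(f,f')$, with the maximum metric, belongs to $V(a')$ for $a'_j=a_{\lceil j/2\rceil}$. Indeed, at most $2(m-1)$ positions have importance above $a_m$ for one of the two functions. Note that $\sum_{j>2r}a'_j=2\tau$.

The lemmas of this appendix adapt Boolean arguments. Lemmas 1 and 3 follow Nisan (1991) and Beals et al. (2001), and Lemma 2 follows Simon (1983).

**Lemma 1 (Descent).** *Let $f\in V(a)$ and $x,z\in\Omega$. There is $y$ that agrees with $x$ on a set of at most $r$ positions and with $z$ elsewhere, such that $\rho(f(x),f(y))\le\tau$.*

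*Proof.* Start at $x$. If the current point differs from $z$ in $m>r$ positions, then by (F1) we can replace one of these tokens by that of $z$ at cost at most $a_m$. Repeat and sum the costs. ∎

**Lemma 2 (Every value has large mass).** *Let $f\in V(a)$. Let $\mu$ be a product probability measure on finite token sets that gives each token probability at least $\kappa$. For every $x$,*
$$\mu\{y:\rho(f(x),f(y))\le\tau\}\ge\kappa^r.$$

*Proof.* We prove the claim with $\sum_{j=r+1}^la_j$ in place of $\tau$, by induction on $l$. If $l\le r$, the point $x$ has mass at least $\kappa^r$. Otherwise choose $i$ with $I_i(x)\le a_l$. For each $w\in\Omega_i$, fix token $i$ to $w$ and apply the induction hypothesis at $x^{i\to w}$. The triangle inequality and averaging over $w$ give the claim. ∎

**Definition 6.** A set $D\subseteq[l]$ is a *$\delta$-block* at $x$ if some $y$, called a witness, agrees with $x$ outside $D$ and satisfies $\rho(f(x),f(y))>\delta$.

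**Lemma 3 (From blocks to extractors).** *Let $f\in V(a)$ and $\delta\ge0$. Suppose that no input has more than $b$ pairwise disjoint $\delta$-blocks.*

1. *Every $x$ has a set $R(x)$ of at most $rb$ positions such that $\rho(f(x),f(y))\le\delta+\tau$ whenever $y$ agrees with $x$ on $R(x)$.*
2. *There is a $2rb^2$-token extractor with error at most $4\delta+2\tau$ whose outputs are values of $f$.*

*Proof.* (1) Let $R(x)$ be the union of a maximal disjoint family of $\delta$-blocks at $x$ of size at most $r$. Suppose that $y$ agrees with $x$ on $R(x)$. Lemma 1 gives $y'$ with $\rho(f(y),f(y'))\le\tau$ that differs from $x$ in at most $r$ positions, all outside $R(x)$. By maximality, $\rho(f(x),f(y'))\le\delta$.

(2) Let $Q$ be the set of inputs consistent with the tokens read so far. If $f(Q)$ has diameter at most $4\delta+2\tau$, output one of its elements. Otherwise choose $v,v'\in Q$ with $\rho(f(v),f(v'))>4\delta+2\tau$, read $R(v)\cup R(v')$, and repeat.

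Consider one round of reading on the true input $x$. One of the chosen points, say $v$, satisfies $\rho(f(x),f(v))>2\delta+\tau$. Put $D=\{j\in R(v):x_j\ne v_j\}$. Replacing $x$ by $v$ on $D$ gives a value within $\delta+\tau$ of $f(v)$, so $D$ is a $\delta$-block at $x$.

The set $D$ is read in this round. It contains no position read earlier, because $x,v\in Q$. Different rounds thus give disjoint blocks at $x$. There are at most $b$ rounds, each reading at most $2rb$ tokens. ∎

## B Sub-cubes

The sensitivity of $g:\{0,1\}^m\to\{0,1\}$ is the maximum over $x$ of the number of single-bit flips that change $g(x)$.

**Proposition 1 (Huang, 2019, Theorem 1.5).** *If $g$ has sensitivity at most $r$, then at every input there are at most $r^4$ pairwise disjoint sets of bits such that flipping any one of the sets changes $g$.*

In this appendix, $F:\{0,1\}^m\to Y$ belongs to $V(a)$. For a sub-cube $Q$, let $Z(Q)$ be the least number of closed balls of radius $2\tau$ that cover $F(Q)$.

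**Lemma 4 (Rounding on a sub-cube).** *Let $x\in Q$ and $\delta=5Z(Q)\tau$.*

1. *The restriction $F|_Q$ has at most $r^4$ disjoint $\delta$-blocks at $x$.*
2. *There is a set $R$ of at most $r^5$ free coordinates of $Q$ such that $\rho(F(x),F(y))\le\delta$ for every $y\in Q$ that agrees with $x$ on $R$.*

*Proof.* Join two neighbours in $Q$ if their values are at distance at most $a_{r+1}$. Let $K$ be the connected component of $x$. Each vertex has at most $r$ neighbours to which it is not joined. Hence the indicator $\mathbf 1_K$ has sensitivity at most $r$ on $Q$.

We claim that $\Delta:=\rho(F(x),F(y))\le\delta$ for all $y\in K$. This is clear if $\tau=0$. Otherwise follow a path from $x$ to $y$ in $K$. The distance from $F(x)$ changes by at most $a_{r+1}\le\tau$ at each step. It therefore takes a value in $[5t\tau,5t\tau+\tau)$ for every integer $0\le t\le\Delta/(5\tau)$. The corresponding values of $F$ are more than $4\tau$ apart, so no ball of radius $2\tau$ contains two of them. Thus $\lfloor\Delta/(5\tau)\rfloor+1\le Z(Q)$, which proves the claim.

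Every witness of a $\delta$-block at $x$ consequently lies outside $K$, and Proposition 1 gives part 1. For part 2, apply Lemma 3(1) to $\mathbf 1_K$, with threshold $0$, $b=r^4$, and the sequence consisting of $r$ ones followed by zeros. This gives at most $r^5$ coordinates on which agreement with $x$ forces membership in $K$. ∎

The next lemma is the main new estimate. Random restrictions of Boolean functions of low sensitivity were studied by Gopalan et al. (2016b). Here we count the values that survive a restriction.

**Lemma 5 (A random sub-cube has few values).** *Form $Q$ by independently fixing each coordinate to $0$, fixing it to $1$, or leaving it free, with probabilities $p_0,p_1,p_*$. If $p:=\max\{p_0,p_1\}>0$, then*
$$\mathbb E\,Z(Q)\le(1+p_*/p)^{2r}.$$

*Proof.* By symmetry assume $p=p_0$. Call $w\in Q$ *terminal* if every free coordinate at which $w$ is zero is heavy at $w$.

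Take any $y\in Q$. Apply Lemma 1 towards the corner of $Q$ whose free coordinates are all one. At cost at most $\tau$, we reach a point of $Q$ with at most $r$ free zeros. While some free zero is not heavy at the current point, change it to one. There are at most $r$ such changes, each costing at most $\tau/r$. So $F(y)$ is within $2\tau$ of the value at a terminal point, and $Z(Q)$ is at most the number of terminal points.

Let $\mu$ be the product measure on $\{0,1\}^m$ under which each coordinate is zero with probability $p_0$. Fix $w\in\{0,1\}^m$ with zero set $N$, and let $J\subseteq N$. The event that $w\in Q$ and its free zeros are exactly $J$ has probability
$$p_*^{\sharp J}\,p_0^{\sharp N-\sharp J}\,(1-p_0)^{m-\sharp N}=\mu(w)\,(p_*/p_0)^{\sharp J}.$$
For a terminal point, $J$ is contained in the set of heavy coordinates at $w$. This set does not depend on $Q$ and has fewer than $2r$ elements. Summing over $J$ gives at most $\mu(w)(1+p_*/p_0)^{2r}$. Summing over $w$ completes the proof. ∎

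## C Proof of the Statements of Section 3

Reading a token by matching positional codes is standard; see Edelman et al. (2022).

**Lemma 6.** *Every $T$-token extractor on $\mathcal V^l$ with outputs in $[0,1]$ is computed exactly by a network in $\mathbf{TN}(4T+1,T,W,S,B)$, with $W,S,B$ and attention weights as in Theorem 1.*

*Proof.* Pad the extractor so that it always makes $T$ reads. After the answers $v\in\mathcal V^{t-1}$, it reads a position $j(v)$. We maintain the following invariant. Before block $t$, every token stores the indicators $(e_v)_{v\in\mathcal V^{t-1}}$ of the answers so far. For $t=1$, the single indicator is the constant coordinate of the embedding. Every new quantity is written into an unused coordinate.

Put $\lambda=\log(4udl)$. The attention layer uses the query $\lambda\sum_ve_vp_{j(v)}$, the keys $p_j$ and the values $x_j$. The score of the desired position $j^*$ exceeds every other score by at least $2\lambda$. The other positions therefore have total weight at most $le^{-2\lambda}=1/(16u^2d^2l)$. The attention output $y\in[0,1]^d$ satisfies $\|y-x_{j^*}\|_1\le1/(4u)$.

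Four dense layers now write, in order:

1. the numbers $\pm(y_i-w_i)$, for $w\in\mathcal V$ and $i\le d$;
2. the numbers $s_w=2u\|y-w\|_1-1/2$, by summing positive parts;
3. the numbers $e_v-(s_w)_+$;
4. their positive parts $e_{vw}$.

We have $s_w\le0$ for $w=x_{j^*}$ and $s_w\ge1$ otherwise, so the invariant is preserved. One final layer writes $\sum_{v\in\mathcal V^T}g(v)e_v$, where $g(v)$ is the extractor's output.

Block $t$ uses $O(q^{t-1}\log l+dq+q^t)$ coordinates and nonzero weights. All weights are bounded by $\max\{2u,\lambda\}$. Summing over $t$ proves the lemma. ∎

*Proof of Theorem 1.* For exponential decay, Theorem 3(iii) with the parameters in the proof of Corollary 1 gives an extractor with the required $T$ and with outputs in $[0,1]$. If $a_j\le A2^{-s^{j-1}}$, then $21\cdot2^r\tau_r\le\varepsilon$ for some $r\le C\log\log(1/\varepsilon)$, and Theorem 3(ii) applies. In both cases Lemma 6 gives the network. ∎

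## D Proof of the Statements of Section 4

**Proposition 2 (Schmidt-Hieber, 2020, Lemma 4, for a finite class).** *If $f^\circ$ and all members of $\mathcal G$ take values in $[0,1]$, then*
$$\mathbb E\|\hat f-f^\circ\|^2_{L^2(P_X)}\le C_\sigma\Big(\min_{g\in\mathcal G}\|g-f^\circ\|_\infty^2+\frac{1+\log\sharp\mathcal G}{n}\Big).$$

The next lemma combines extraction with an observation of Gopalan et al. (2016a): functions of low sensitivity are determined by their values on a small Hamming ball.

**Lemma 7 (Covering number).** *Let $\mathcal F$ be the set of $[0,1]$-valued members of $V(a)$ on $\mathcal V^l$. Let $\varepsilon>0$ and $\varepsilon\ge\tau_r$. Suppose that every $f\in\mathcal F$ has a $[0,1]$-valued $T$-token extractor with error at most $\varepsilon$. Then $\mathcal F$ contains a $7\varepsilon$-net in the supremum norm whose size $N$ satisfies*
$$\log N\le(T+1)(qT)^{2r}\log(l+1+1/\varepsilon).$$

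*Proof.* Choose an extractor for each $f$, arranged to read exactly $\min\{T,l\}$ distinct positions. Fix $w_0\in\mathcal V$, and let $\mathcal B$ be the set of inputs with at most $2r$ tokens different from $w_0$.

There are at most $(T+1)(qT)^{2r}$ answer strings of length at most $\min\{T,l\}$ with at most $2r$ letters different from $w_0$. Label each incomplete string by the next position read. Label each complete string by $\lfloor\text{output}/\varepsilon\rfloor$. The logarithm of the number of labelings satisfies the stated bound.

If $f$ and $f'$ have the same labeling, then $|f-f'|\le3\varepsilon$ on $\mathcal B$. By (F4) and Lemma 1, every $x$ has a point $y\in\mathcal B$ at which both functions are within $2\tau_r$ of their values at $x$. Hence $\|f-f'\|_\infty\le3\varepsilon+4\tau_r\le7\varepsilon$. Take one function for each labeling that occurs. ∎

*Proof of Theorem 2.* Take the net $f_1,\dots,f_N$ of Lemma 7. Let $\mathcal G$ consist of networks $g_i$ from Lemma 6 with $\|g_i-f_i\|_\infty\le\varepsilon$. By Proposition 2, the risk is at most $C(\varepsilon^2+(1+\log N)/n)$.

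If $\eta=1$, Theorem 3(iii) allows $r\le C\log(1/\varepsilon)$ and $T\le(2r)^C$. Take $\varepsilon=n^{-c'/\log\log n}$ with $c'$ small. Then $\log N\le C\sqrt n\log l$, which proves part 1.

If $\eta>1$, take $\varepsilon=1/n$. Theorem 3(ii) allows $r\le C(\log n)^{1/\eta}$ and $T=2r^9$. This proves part 2.

For part 3, write $\hat f=g_i$ and fix $x$. By (F4) and Lemma 2, both $f_i$ and $f^\circ$ are within $2\tau_r$ of their values at $x$ on a set of probability at least $\kappa^{2r}$. Thus
$$\|f_i-f^\circ\|_\infty\le4\tau_r+\kappa^{-r}\|f_i-f^\circ\|_{L^2(P_X)}.$$
It follows that $\|\hat f-f^\circ\|_\infty\le5\varepsilon+\kappa^{-r}(\varepsilon+\|\hat f-f^\circ\|_{L^2(P_X)})$. Square this inequality and use part 2. ∎

## E Proof of the Statements of Section 5

*Proof of Theorem 3.* By Lemma 3, it suffices to bound the number of disjoint blocks. Given disjoint blocks $D_1,\dots,D_b$ at $x$ and their witnesses, define a function $F$ on the Boolean cube indexed by $\bigcup_iD_i$. At a position in $D_i$, the bit $0$ stands for the token of $x$, and $1$ for the token of the $i$-th witness. Other tokens stay as in $x$. Then $F\in V(a)$ by (F2). The point $0$ represents $x$, and $\mathbf 1_{D_i}$ represents the $i$-th witness.

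**Part (i).** Let $\delta=6\tau$. Before forming $F$, use Lemma 1 to shrink each block, so that $\sharp D_i\le r$ and $\rho(F(0),F(\mathbf 1_{D_i}))>5\tau$.

Fix $i$, and consider the two restrictions of $F$ in which $D_i$ is all zero and all one. Apply (F4) and Lemma 2 to this pair. For a fraction at least $4^{-r}$ of the settings of the other bits, the two values are more than $5\tau-4\tau=\tau$ apart. For each such setting, some edge in a direction of $D_i$ has endpoint values more than $\tau/r$ apart.

Hence $D_i$ contains a heavy coordinate at a fraction at least $8^{-r}$ of all points. Summing over $i$ and using (F3) gives $b\le2r8^r$. Lemma 3 gives error $26\tau$ with at most $8r^364^r\le2^{9r}$ tokens.

**Part (ii).** Let $\delta=5\cdot2^r\tau$, and let $Q$ be the whole cube. Choose a maximal set of values of $F$ that are pairwise more than $2\tau$ apart. The preimages of the balls of radius $\tau$ around them are disjoint, and each has uniform measure at least $2^{-r}$ by Lemma 2. By maximality, $Z(Q)\le2^r$.

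Lemma 4(1) now gives $b\le r^4$. Lemma 3 gives $2r^9$ tokens and error $20\cdot2^r\tau+2\tau\le21\cdot2^r\tau$.

**Part (iii).** Put
$$M=e^{8r/k},\qquad\Lambda=8kr^5,\qquad\delta=80k^2M\tau.$$
Suppose for contradiction that there are $b=\Lambda^k$ disjoint $\delta$-blocks. We use populations of blocks that shrink from level to level. This is related to the argument of Kenyon & Kutin (2004) for blocks of bounded size, but our number of levels does not depend on the sizes of the blocks.

*Two paths with a common end.* Give each coordinate an independent uniform colour in $[k]$. Independently, order the blocks uniformly at random. For $0\le h\le k$, let $G_h$ be the set of the first $\Lambda^{k-h}$ blocks. Then $G_0\supset\dots\supset G_k=\{D\}$ for a single block $D$.

Put $x^0=0$ and $y^0=\mathbf 1_D$. For $h=1,\dots,k$, obtain $x^h$ from $x^{h-1}$, and $y^h$ from $y^{h-1}$, by setting to one all coordinates of colour $h$ in the blocks of $G_h$. Since $D$ belongs to every $G_h$, we have $x^k=y^k$.

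*One step of the first path.* Let $Q$ be the sub-cube through $x^{h-1}$ whose free coordinates are those of colour $h$ in the blocks of $G_{h-1}$. It contains $x^h$.

Condition on the ordering and on the colours outside the blocks of $G_{h-1}$. Inside these blocks, a coordinate is fixed to one, free, or fixed to zero according as its colour is below, equal to, or above $h$. So $Q$ is a random sub-cube as in Lemma 5, for a restriction of $F$, with
$$p_1=\frac{h-1}{k},\qquad p_*=\frac1k,\qquad p_0=\frac{k-h}{k}.$$
Since $\max\{p_0,p_1\}\ge(k-1)/(2k)$, we obtain
$$\mathbb E\,Z(Q)\le\Big(1+\frac2{k-1}\Big)^{2r}\le M.$$
By Markov's inequality, $Z(Q)>8kM$ with probability at most $1/(8k)$.

Now condition instead on all the colours and on the unordered sets $G_0,\dots,G_{h-1}$. These determine $Q$ and $x^{h-1}$, and hence a set $R$ from Lemma 4(2) at $x^{h-1}$. The set $R$ meets at most $r^5$ blocks of $G_{h-1}$. Each of these belongs to $G_h$ with conditional probability $1/\Lambda$. So $x^h$ agrees with $x^{h-1}$ on $R$, except with probability at most $r^5/\Lambda=1/(8k)$.

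Combining the two estimates gives
$$\mathbb P\big\{\rho(F(x^{h-1}),F(x^h))>40kM\tau\big\}\le\frac1{4k}.\tag{1}$$

*One step of the second path.* Repeat the argument at $y^{h-1}$, with $G_{h-1}\setminus\{D\}$ in place of $G_{h-1}$, and condition also on $D$. The coordinates of $D$ are fixed to one, and the application of Lemma 5 is unchanged. A given block of $G_{h-1}\setminus\{D\}$ belongs to $G_h$ with conditional probability
$$\frac{\Lambda^{k-h}-1}{\Lambda^{k-h+1}-1}\le\frac1\Lambda .$$
Therefore (1) also holds for $y^{h-1}$ and $y^h$.

*Conclusion.* With probability at least $1/2$, none of the $2k$ steps changes the value by more than $40kM\tau$. On this event, $x^k=y^k$ implies
$$\rho(F(0),F(\mathbf 1_D))\le80k^2M\tau=\delta,$$
which contradicts the choice of the blocks. Hence every input has fewer than $\Lambda^k$ disjoint $\delta$-blocks.

Lemma 3 gives error $4\delta+2\tau\le322k^2M\tau$. Since $k\le r$, the number of tokens is at most $2r(8r^6)^{2k}\le(2r)^{13k}$. ∎

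*Proof of Theorem 4.* (1) Let $f(x)=\min\{1,\sum_ja_jx_j\}$, and run the extractor on $0$. Setting all unread bits to one leaves its output unchanged and raises $f$ to at least $\min\{1,\sum_{j=T+1}^la_j\}$.

(2) Let $f$ be $a_s$ times the AND of $s$ ORs, each on its own group of $s$ bits. At most $s$ bits have nonzero importance at any input, so $f\in V(a)$. Answer a new query by one if it is the last unread bit of its group, and by zero otherwise. After fewer than $s^2$ queries, setting the unread bits to zero gives $f=0$, while setting them to one gives $f=a_s$.

(3) Let $s-1$ address bits select one of $2^{s-1}$ data bits, and let $f$ be $a_s$ times the selected bit. Again $f\in V(a)$. A fixed set of fewer than $2^{s-1}$ positions misses a data bit. When that bit is selected, flipping it changes $f$ by $a_s$. ∎

*Proof of Corollary 1.* If $a$ is summable, then $\tau_r\to0$ and Theorem 3(i) applies. Otherwise, for every $T$, Theorem 4(1) gives error at least $1/2$ when $l$ is large.

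For $\eta>1$, Theorem 3(ii) gives error at most $\varepsilon$ with $r\le C(\log(1/\varepsilon))^{1/\eta}$.

For $\eta=1$, use Theorem 3(iii) with $k=\max\{2,\lceil16/c\rceil\}$. Since $\tau_r\le Ce^{-cr}$, the error is at most $Ce^{-cr/2}$. Some $r\le C\log(1/\varepsilon)$ with $r\ge k$ therefore suffices.

For $1/2<\eta<1$, take $k=\lceil32r^{1-\eta}/c\rceil$, which lies in $[2,r]$ for large $r$. Since $\tau_r\le C\exp(-cr^\eta/2)$, the error is at most $Cr^2\exp(-cr^\eta/4)$. Some $r\le C(\log(1/\varepsilon))^{1/\eta}$ suffices, and then
$$\log T_a(\varepsilon)\lesssim(\log(1/\varepsilon))^{(1-\eta)/\eta}\log\log(1/\varepsilon)=o(\log(1/\varepsilon)).\qquad∎$$

*Proof of Corollary 2.* The $j$-th largest importance is at most $a_j:=s_p(f)j^{-1/p}$. For this sequence, $\tau_r\le s_p(f)\,r^{1-1/p}/(1/p-1)$. Apply Theorem 3(i) with $r=\lfloor(\log_2T)/9\rfloor$. A real-valued decision tree of depth at most $T$ on the Boolean cube is a polynomial of degree at most $T$. ∎
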